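\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{A conservation law for polling systems in random environment:
explicit exponents for beta loads under arbitrary routing, and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study polling systems with Poisson input, gated or exhaustive service, no
feedback and zero switchover times, in which the service time distribution is
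drawn afresh at every visit and the server follows an arbitrary
non-anticipating routing rule. If the loads have beta distributions (of the
second kind at gated stations) with a common parameter $\theta$, then in the
subcritical case the law of the fluid busy period is explicit and does not
depend on the rule. Under moment conditions on the service times we deduce,
for any number of stations and every rule, explicit criteria for recurrence
and for finiteness of moments of the busy period. We also obtain its exact
power tail when single visits have lighter tails. For exhaustive service with
mean total load $\rho$, recurrence holds if and only if $\rho\le1$, and the
Kesten exponent is $\theta(1-\rho)$. Conversely, for at least four exhaustive
stations with atomless loads and enough moments, only these beta loads can
give all rules a common moment index that is zero or a positive non-integer.
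The formula $\theta(1-\rho)$ persists in heavy traffic for general loads that
are bounded away from $0$ and $1$ and fluctuate weakly, with variances
matching those of the beta laws.
\end{abstract}

\section{Polling systems with regenerated loads and arbitrary routing}
\label{SecModel}

A single server attends $m\ge2$ stations with unbounded queues. Customers come
to the stations in independent Poisson flows of rates
$\lambda_1,\ldots,\lambda_m>0$ and leave after service. Each station is either
\emph{exhaustive} (a visit lasts until the queue is empty) or \emph{gated}
(only the customers found there are served). Switchovers take no time. At the
beginning of every visit to station $i$ a service time distribution $T$ is
drawn, independently of the past, from a law depending only on $i$, and is
used throughout the visit. We call the random variable
\[
\rho_i:=\lambda_i\int_0^\infty t\,dT(t)
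\]
the \emph{load} of the station. It is assumed that $0<\rho_i<\infty$, that
$\rho_i<1$ at exhaustive stations, and that
\begin{equation}
\int_0^\infty t^k\,dT(t)\le K_k\Big(\int_0^\infty t\,dT(t)\Big)^k,
\qquad k=2,3,\ldots,  \label{Serv}
\end{equation}
with nonrandom constants $K_k$. Exponential or constant service times with a
random mean satisfy (\ref{Serv}).

\textbf{Routing rules.} Before each visit the server chooses a nonempty
station. The choice may depend on the whole history of the system and on
additional randomization, but not on anything yet to be drawn. Cyclic,
Markovian and greedy (longest queue first) routing are special cases.

Let the system start from a fixed nonempty state and let $\Phi$ be the time it
takes to become empty. The \emph{index} of a rule, for this initial state, is
\begin{equation}
\sup\{s\ge0:\E\Phi^s<\infty\}\ \text{ if }\PP(\Phi<\infty)=1,
\qquad -\infty\ \text{ otherwise}.  \label{Index}
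\end{equation}
When the service time distributions are fixed, work conservation makes the law
of $\Phi$ independent of the rule, and $\Phi$ is a.s.\ finite if and only if
$\sum_i\rho_i\le1$. When they are regenerated, the route determines how long
each of them stays in force, and this argument fails. We ask two questions.
Can the recurrence criterion and the index be computed for more than two
stations? For which laws of the loads are they independent of the routing? One
family of distributions turns out to be the key to both.

\begin{example}
\label{ExBeta}Let all stations be exhaustive and let $\rho_i$ have the beta
distribution with parameters $(\alpha_i,\theta-\alpha_i)$. The means
$\E\rho_i=\alpha_i/\theta$ are arbitrary, and the common parameter $\theta$
fixes the size of the fluctuations. Put $\rho:=\sum_i\E\rho_i$ and
\[
\kappa:=\theta(1-\rho),\qquad
\kappa_*:=\tfrac12\big(1+\theta-\max_i\alpha_i\big).
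\]
We prove that, for every $m$ and every routing rule, $\Phi$ is a.s.\ finite if
and only if $\rho\le1$, and that the index then equals $\min(\kappa,\kappa_*)$.
If $0<\kappa<\kappa_*$, then $\PP(\Phi>y)\sim Cy^{-\kappa}$. In this case, for
large initial queue lengths $z_i$ and uniformly in $y$ and in the rule,
\[
\PP(\Phi>y)=(1+o(1))\,
\PP\Big(\frac1{G_0}\sum_{i=1}^m\frac{z_i}{\lambda_i}G_i>y\Big),
\]
where $G_0,G_1,\ldots,G_m$ are independent gamma variables with shape
parameters $\kappa,\alpha_1,\ldots,\alpha_m$.
\end{example}

The same method handles any mixture of gated and exhaustive stations
(Theorem~\ref{TPoll}). Two further results concern general loads. For $m\ge4$
exhaustive stations with atomless loads, under a moment condition and apart
from positive integer values of the index, Example~\ref{ExBeta} is the only
case in which all rules have the same finite index (Theorem~\ref{TConv}). For
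weakly fluctuating loads in heavy traffic, under a matching condition on the
variances, the index of every rule is $\theta(1-\rho)+o(1)$
(Theorem~\ref{THeavy}).

For fixed parameters, stability under state-dependent routing was studied by
Foss and Last \cite{FL}, and the representation by multitype branching
processes is due to Resing \cite{Res}. Parameter regeneration was introduced
by MacPhee, Menshikov, Petritis and Popov. They obtained explicit criteria
when two stations receive customers \cite{MMPP1}, and criteria in terms of
products of random matrices for any number of stations and a cyclic route
\cite{MMPP2}. They point out in \cite{MMPP2} that the latter quantities are
not directly computable and that their method does not directly cover greedy
routing. Vatutin \cite{V1,V2} proved that $\PP(\Phi>y)\sim Cy^{-\kappa}$ for
cyclic systems with general branching type disciplines. There $\kappa$ is
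defined by a limit of moments of matrix products, and a series $\Xi$ of such
products is assumed to have a tail of Kesten's type \cite{Kes} (Condition $T$
of \cite{V1}). These papers allow feedback, which we exclude. In return we
find $\kappa$ and the whole law of $\Xi$, and we allow rules for which the
matrices are neither independent nor stationary.

Beta and gamma identities are a classical source of solvable random
recursions: see Chamayou and Letac \cite{CL1} for the scalar perpetuity,
\cite{CL2,McK} for stochastic matrices and \cite{ABO} for positive definite
matrices. For identical exhaustive stations and a cyclic route, the fluid
visit times satisfy $t_n=a_n(t_{n-1}+\cdots+t_{n-m+1})$ with iid $a_n$. The
same recursion governs a random walk in random environment with jumps $+1$ and
$-(m-1)$, and in that special case our $\kappa$ is the drift parameter known
from the theory of Dirichlet environments \cite{ST,Slo}. Our main observation
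is that one distribution is preserved by the update of \emph{each} station
separately, so that the order of the updates may be chosen adaptively. To pass
from the fluid model to the queue we adapt the decomposition used in
\cite{KKS,V1}.

Section~\ref{SecBP} introduces the branching processes we work with, and
Section~\ref{SecMain} states the theorems about them. Section~\ref{SecAux}
contains auxiliary lemmas and the proof of the conservation law.
Section~\ref{SecSteps} bounds the number of visits uniformly over all rules.
The subcritical case is treated in Section~\ref{SecSub}, the critical and
supercritical cases in Section~\ref{SecCrit}, and the converse in
Section~\ref{SecConv}. Section~\ref{SecPoll} returns to polling systems.

\section{Controlled branching processes in random environment}
\label{SecBP}

States are row vectors, $\e_i$ are the coordinate vectors,
$\mathbf1=(1,\ldots,1)$, and $\|\cdot\|$ is the $\ell^1$ norm. For each type
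$i\in\{1,\ldots,m\}$, $m\ge2$, fix a probability measure $\mathbb P_i$ on the
set of distributions $F$ of vectors
$(\xi;\varphi)\in\mathbb N_0^m\times[0,\infty)$. Here $\xi$ is the offspring
of a particle and $\varphi$ is its final product.

\begin{definition}
A \emph{rule} is a sequence of types $I_0,I_1,\ldots$ adapted to a filtration
$(\B_n)$. Given $\B_n$, an environment $F_n$ is drawn from $\mathbb P_{I_n}$,
and then iid vectors $(\xi(n;k);\varphi(n;k))$, $k\ge1$, are drawn from $F_n$.
All of these are $\B_{n+1}$-measurable. The controlled process has a nonrandom
initial state, $\Phi(0)=0$ and, with $i=I_n$,
\[
\mathbf Z(n+1)=\mathbf Z(n)-Z_i(n)\e_i+\sum_{k=1}^{Z_i(n)}\xi(n;k),\qquad
\Phi(n+1)=\Phi(n)+\sum_{k=1}^{Z_i(n)}\varphi(n;k).
\]
Step $n$ is \emph{effective} if $Z_{I_n}(n)>0$. A rule is \emph{admissible} if
all steps before extinction are effective.
\end{definition}

Let $N$ be the number of effective steps, let $\Phi:=\lim_n\Phi(n)$, and
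define the index by (\ref{Index}). After extinction we continue an admissible
rule cyclically. If every moment with $\mathbf Z(n)\ne\mathbf0$ is a.s.\
followed by an effective step, then deleting the ineffective steps gives an
admissible rule with the same $\Phi$.

Each type is declared exhaustive or gated, and we put
$\mathbf d_i:=\mathbf1-\e_i$ or $\mathbf d_i:=\mathbf1$, respectively. The
following is assumed throughout. There are constants $\lambda_j>0$ such that,
for $\mathbb P_i$-almost all $F$ and some $a=a(F)\in(0,\infty)$,
\begin{equation}
\E_F\varphi=\frac a{\lambda_i},\qquad
\E_F\xi_j=\frac a{\lambda_i}\,\lambda_jd_{ij},  \label{Mean}
\end{equation}
\begin{equation}
\PP_F(\xi=\mathbf0)>0,\qquad \PP_F(\|\xi\|>k)>0\ \text{ for all }k.
\label{Nondeg}
\end{equation}
We write $a_i$ for a variable distributed as $a(F)$ under $\mathbb P_i$ and
independent of the other variables in a formula. By the conditional
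Borel--Cantelli lemma, $\{\Phi=\infty\}=\{N=\infty\}$ a.s.

It is convenient to use the coordinates $X_j(n):=Z_j(n)/\lambda_j$. We denote
the initial state by $\x$. The norms of nonzero states are bounded away from
zero. Let $H^{(i)}(a)$ be the identity matrix with its $i$-th row replaced by
$a\mathbf d_i$. Then
\begin{equation}
\min(1,a)\|\x\|\le\|\x H^{(i)}(a)\|\le(1+ma)\|\x\|,\qquad \x\in\mathbb R^m_+.
\label{NormH}
\end{equation}
By (\ref{Mean}), a step of type $i$ from the state $\x$ leads to the state
$\X'$ and adds the amount $\varphi'$ of the product, where
\begin{equation}
\X'=\x H^{(i)}(a)+\omega,\qquad \varphi'=ax_i+\omega^0,  \label{Step}
\end{equation}
and, given $F$, the vector $(\omega;\omega^0)$ is a sum of $\lambda_ix_i$ iid
centred vectors. Put $\Delta:=\|\omega\|+|\omega^0|$. At step $n$ these errors
are denoted by $\omega_n,\omega_n^0,\Delta_n$.

Dropping the errors gives the \emph{fluid model}. Its transition operators are
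\[
Q_if(\x):=\E f\big(\x H^{(i)}(a_i)\big).
\]
Along a given rule set $A_n:=H^{(I_n)}(a(F_n))$,
$\mathbf C_n:=a(F_n)\e_{I_n}^{\top}$, $\Pi_{n,l}:=A_n\cdots A_{l-1}$ and
\[
\Xi_n:=\sum_{l=n}^\infty\Pi_{n,l}\mathbf C_l .
\]
Thus $\langle\uu,\Xi_n\rangle$ is the busy period of the fluid model that
starts from $\uu$ at step $n$ and uses the same route and environments as the
branching process. For the cyclic route, $\Xi_0$ is the series $\Xi$ of
\cite{V1}, up to the scaling of coordinates.

The letters $K$ and $c$ denote positive constants that may change from line to
line. They never depend on the rule or on the initial state, so our estimates
can be applied conditionally at any stopping time.

\section{Main results for the branching processes}
\label{SecMain}

Let $\mathcal G(\alpha)$ be the gamma law with shape $\alpha$ and unit scale.

\medskip\noindent\textbf{Condition D.} There are positive numbers
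$\theta,\alpha_1,\ldots,\alpha_m$ such that $a_i$ is distributed as a
$\mathcal G(\alpha_i)$ variable divided by an independent
$\mathcal G(\beta_i)$ variable, where $\beta_i:=\theta-\alpha_i>0$ for
exhaustive $i$ and $\beta_i:=\theta$ for gated $i$.

\medskip\noindent\textbf{Condition M$_p$} ($p>0$). There is $\delta>0$ such
that, with $\zeta:=\varphi+\|\xi\|$, under each $\mathbb P_i$
\[
\E\big[\zeta^p+a^p+a^{-\delta}+(\E_F\zeta^2)^\delta\big]<\infty .
\]

Under Condition D put
\begin{equation}
\kappa:=\theta-\alpha_1-\cdots-\alpha_m  \label{Kappa}
\end{equation}
and let $\G=(G_1,\ldots,G_m)^\top$ have independent components
$G_j\sim\mathcal G(\alpha_j)$. For $\kappa>-\min_j\alpha_j$ define
\begin{equation}
h(\x):=\E\langle\x,\G\rangle^\kappa\quad(\kappa\ne0),\qquad
h(\x):=\E\log\langle\x,\G\rangle\quad(\kappa=0).  \label{Defh}
\end{equation}
For $\kappa>0$ let $\Y:=\G/G_0$, where $G_0\sim\mathcal G(\kappa)$ is
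independent of $\G$. The law of $\Y$ is the inverted Dirichlet distribution.
As $y\uparrow\infty$,
\begin{equation}
y^\kappa\PP(\langle\x,\Y\rangle>y)=\frac1{\Gamma(\kappa)}\,
\E\int_0^{\langle\x,\G\rangle}t^{\kappa-1}e^{-t/y}dt\ \uparrow\
\frac{h(\x)}{\Gamma(\kappa+1)} .  \label{TailY}
\end{equation}

\begin{theorem}[conservation law]
\label{TCons}Let Condition D hold with $\kappa>0$. For any rule that a.s.\
selects every type infinitely often, and for every $n$, the vector $\Xi_n$ is
independent of $\B_n$ and distributed as $\Y$.
\end{theorem}

In particular, Condition $T$ of \cite{V1} holds, with the explicit limit
(\ref{TailY}).

\begin{theorem}
\label{TMain}Let Conditions D and M$_p$ hold. For every admissible rule and
every $\x\ne\mathbf0$:

1) if $\kappa<0$, then $\PP(\Phi=\infty)>0$;

2) if $\kappa=0$, then $\Phi<\infty$ a.s.\ and $\E\Phi^s=\infty$ for all $s>0$;

3) if $\kappa>0$, then $\E\Phi^s<\infty$ for $0<s<\min(\kappa,p)$;

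4) if $0<\kappa<p$, then
\begin{equation}
\lim_{y\to\infty}y^\kappa\PP(\Phi>y)=
\lim_{n\to\infty}\frac{\E h(\X(n))}{\Gamma(\kappa+1)}\in(0,\infty),
\label{Tail}
\end{equation}
and, uniformly over admissible rules,
\begin{equation}
\lim_{\|\x\|\to\infty}\ \sup_{y>0}
\left|\frac{\PP(\Phi>y)}{\PP(\langle\x,\Y\rangle>y)}-1\right|=0. \label{Unif}
\end{equation}
\end{theorem}

\begin{theorem}[converse]
\label{TConv}Let $m\ge4$, let all types be exhaustive, let the laws of
$a_1,\ldots,a_m$ have no atoms, and let Condition M$_p$ hold. Let
$\kappa\in[0,p)\setminus\{1,2,\ldots\}$. All admissible rules have index
$\kappa$, for all nonzero initial states, if and only if Condition D holds
with $\theta-\sum_i\alpha_i=\kappa$.
\end{theorem}

The case $\kappa=0$ concerns the boundary of the stability region. It says
that, outside the critical beta family, some rule is either transient or has a
finite moment of positive order.

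\section{Auxiliary results}
\label{SecAux}

Under Condition D, for $J\subseteq\{1,\ldots,m\}$ put
$\kappa_J:=\theta-\sum_{j\in J}\alpha_j$. If $\kappa_J>0$, let $\Y^J$ be the
column with coordinates $G_j/G_0$ for $j\in J$ and $0$ for $j\notin J$, where
now $G_0\sim\mathcal G(\kappa_J)$.

\begin{lemma}
\label{LGamma}Let Condition D hold.

1) If $\kappa_J>0$ and $i\in J$, then $a_i\e_i^\top+H^{(i)}(a_i)\Y^J$ is
distributed as $\Y^J$.

2) If $\kappa>-\min_j\alpha_j$, then $Q_ih=h$ on
$\mathbb R_+^m\setminus\{\mathbf0\}$ for every $i$.
\end{lemma}

\textbf{Proof}. Recall that a sum of independent gamma variables with unit
scale is independent of the proportions of its terms. Let $\widetilde G_i$ be
an independent copy of $G_i$.

1) The sum $S:=G_0+\sum_{j\in J}d_{ij}G_j$ has law $\mathcal G(\beta_i)$. The
map in question replaces the $i$-th coordinate of $\Y^J$ by $a_i\,(S/G_0)$ and
keeps the others. Replacing that coordinate by
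$\widetilde G_i/G_0=(\widetilde G_i/S)(S/G_0)$ instead preserves the law of
$\Y^J$. Now $S/G_0$ and the other coordinates are functions of the
proportions, while $\widetilde G_i/S$ is independent of the proportions and
distributed as $a_i$. So the two replacements give the same law.

2) This time let $S:=\langle\mathbf d_i,\G\rangle\sim\mathcal G(\beta_i-\kappa)$
and $b:=\sum_{j\ne i}x_jG_j/S$. These are independent, and
\[
\langle\x H^{(i)}(a_i),\G\rangle=S(b+x_ia_i),\qquad
\langle\x,\G\rangle\overset d=S(b+x_i\widetilde G_i/S).
\]
The weight $S^\kappa/\E S^\kappa$ changes the law of $S$ into
$\mathcal G(\beta_i)$, and hence the law of $\widetilde G_i/S$ into that of
$a_i$. So the two expressions have equal moments of order $\kappa$. For
$\kappa=0$ take logarithms; no weight is needed. \eop

\textbf{Proof of Theorem \ref{TCons}}. Take $\Y$ independent of all $\B_n$.
For $n\le l$ put
\[
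\Y_{n,l}:=\sum_{k=n}^{l-1}\Pi_{n,k}\mathbf C_k+\Pi_{n,l}\Y,
\]
so that $\Y_{l,l}=\Y$ and $\Y_{n,l}=\mathbf C_n+A_n\Y_{n+1,l}$. Suppose that
$\Y_{n+1,l}$ is independent of $\B_{n+1}$ and distributed as $\Y$. Given
$\B_n$, the type $I_n$ is fixed, and $a(F_n)$ is distributed as $a_{I_n}$ and
independent of $\Y_{n+1,l}$. By Lemma~\ref{LGamma}, the conditional law of
$\Y_{n,l}$ is that of $\Y$, whatever the value of $I_n$. By backward induction
this holds for all $n\le l$. In particular, $\Xi_n$ is a.s.\ finite.

It remains to let $l\to\infty$ and use the following deterministic fact, valid
whenever all types are selected infinitely often:
\begin{equation}
\|\Xi_n\|<\infty\quad\Longrightarrow\quad\lim_{l\to\infty}\Pi_{n,l}=0 .
\label{PiZero}
\end{equation}
Indeed, for $\uu\ge\mathbf0$ the numbers $t_l:=\uu\Pi_{n,l}\mathbf C_l$ are
summable. If $I_k=j$ and $n\le k<l$, then the $j$-th coordinate of
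$\uu\Pi_{n,l}$ is at most $t_k+t_{k+1}+\cdots$. \eop

\begin{lemma}
\label{LErr}Let Condition M$_p$ hold and consider the step (\ref{Step}).

1) For each $p'\in(0,p)$ there is $\nu\in(0,1)$ such that
$\E\Delta^r\le Kx_i^{\nu r}$ for $0<r\le p'$.

2) There is $\eta\in(0,1)$ such that
$\PP\big(\Delta>\|\x\|^{-\eta}\|\x H^{(i)}(a)\|\big)\le K\|\x\|^{-\eta}$.
\end{lemma}

\textbf{Proof}. Let $k=\lambda_ix_i\ge1$. We have $\E(\Delta/k)^p\le K$. For
$p\ge1$ this is Minkowski's inequality, and for $p<1$ it follows from
$\E_F\Delta\le Kka$ and Jensen's inequality. We may assume that
$\delta<\min(1,p'/2)$. Since $\E_F\Delta^2\le Kk\,\E_F\zeta^2$, we also have
$\E(\Delta/k)^{2\delta}\le Kk^{-\delta}$. Interpolation gives 1) for $r=p'$,
and hence for smaller $r$.

Put $b:=(1-\nu)/3$ and let $\eta\le b$, $\|\x\|\ge1$. By (\ref{NormH}), the
probability in 2) is at most
\[
\PP(a<\|\x\|^{-b})+\PP(\Delta>\|\x\|^{1-2b})
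\le K\|\x\|^{-b\delta}+K\|\x\|^{-bp'},
\]
so $\eta=b\delta$ will do. \eop

\begin{lemma}
\label{LThin}Let Conditions D and M$_p$ hold and let $0<t<1$. After enlarging
the filtration by independent randomization, there is a controlled process
with the same rule and initial state such that $\X^*(n)\le\X(n)$ and
$\Phi^*\le\Phi$, and which satisfies Condition M$_p$ and Condition D with
parameters $\theta,t\alpha_1,\ldots,t\alpha_m$.
\end{lemma}

\textbf{Proof}. The law prescribed for $a_i$ by the new parameters is strictly
stochastically smaller than the old one. The quantile coupling therefore
realizes it as a function $a^*$ of $a$ with $0<a^*<a$. Mark the initial
particles, and at each step list the marked particles first. When a marked
particle reproduces, mark each of its children independently with probability
$a^*/a$ and retain the fraction $a^*/a$ of its product. The marked particles
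satisfy (\ref{Mean}) with $a^*$ in place of $a$. Property (\ref{Nondeg}) and
Condition M$_p$, with a smaller $\delta$, are preserved. \eop

The last lemma is a form of the characterization of the Dirichlet law by
neutrality \cite{DR,Fab}. We include a short proof, in the spirit of Johnson's
argument (see \cite{Zab}).

\begin{lemma}
\label{LNeut}Let $y_1,y_2$ be positive random variables such that
$y_1/(1+y_2)$ is nonconstant and independent of $y_2$, and $y_2/(1+y_1)$ is
independent of $y_1$. Then $(\pi_0,\pi_1,\pi_2):=(1,y_1,y_2)/(1+y_1+y_2)$ has
a Dirichlet distribution.
\end{lemma}

\textbf{Proof}. For $\mathbf n=(n_0,n_1,n_2)\in\mathbb N_0^3$ let
$M(\mathbf n):=\E\,\pi_0^{n_0}\pi_1^{n_1}\pi_2^{n_2}$. The first independence
gives
\[
M(\mathbf n)=\E\big[\pi_1^{n_1}(1-\pi_1)^{n_0+n_2}\big]\,
\E\big[y_2^{n_2}(1+y_2)^{-n_0-n_2}\big].
\]
From this and the symmetric identity,
$M(\mathbf n+\e_i)/M(\mathbf n+\e_0)$ is a function $r_i(n_0,n_i)$ for
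$i=1,2$. Computing $M(\mathbf n+\e_1+\e_2)/M(\mathbf n+2\e_0)$ in two ways, we
get
\[
\frac{r_1(n_0+1,n_1)}{r_1(n_0,n_1)}=\frac{r_2(n_0+1,n_2)}{r_2(n_0,n_2)} .
\]
Both sides thus depend on $n_0$ only, and $r_i=\phi_i(n_i)/\phi_0(n_0)$ for
some positive functions $\phi_0,\phi_1,\phi_2$. As
$\sum_iM(\mathbf n+\e_i)=M(\mathbf n)$,
\[
\frac{M(\mathbf n+\e_i)}{M(\mathbf n)}
=\frac{\phi_i(n_i)}{\phi_0(n_0)+\phi_1(n_1)+\phi_2(n_2)},\qquad i=0,1,2.
\]
Computing $M(\mathbf n+\e_i+\e_j)$ in two ways for $i\ne j$ shows that
$\phi_i(n_i+1)-\phi_i(n_i)=\phi_j(n_j+1)-\phi_j(n_j)$. Hence
$\phi_i(n)=\phi_i(0)+bn$ with a common $b\ge0$. If $b=0$, then $\pi_1$ has
zero variance, which is excluded. Otherwise the $M(\mathbf n)$ are the moments
of the Dirichlet law with parameters $\phi_i(0)/b$. \eop

\section{The number of steps}
\label{SecSteps}

A rule may spend many steps on short queues, and each of them contributes an
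error to (\ref{Step}). We therefore need a bound on the number of steps that
holds for all rules, admissible or not. Condition D is assumed in this
section.

Let $\kappa_J>0$ and $0<q<\min(1,\kappa_J)$. Put $\|\x\|_J:=\sum_{j\in J}x_j$,
\[
V(t,\x):=\E\big(t+\langle\x,\Y^J\rangle\big)^q,\qquad v(\x):=V(0,\x).
\]
The function $V$ is concave and lies between two positive multiples of
$(t+\|\x\|_J)^q$. By Lemma~\ref{LGamma},
\[
\E V\big(t+a_ix_i,\x H^{(i)}(a_i)\big)=V(t,\x),\qquad i\in J.
\]
Since $V$ is strictly increasing in $t$, the function $g_i:=v-Q_iv$ is
nonnegative, and positive when $x_i>0$. It is continuous, homogeneous of
degree $q$, and depends only on the coordinates in $J$. Jensen's inequality,
applied given $F$, shows that for a step of type $i\in J$
\begin{equation}
\E v(\X')\le v(\x)-g_i(\x),\qquad
\E V(X_j',\X')\le V(x_j,\x)\quad(j\notin J).  \label{Super}
\end{equation}

Let $N_J$ be the number of effective steps made before a type outside $J$ is
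selected for the first time.

\begin{lemma}
\label{LSteps}If $\kappa_J>0$, then for every $q>0$ there are $K$ and $c$ such
that, for every rule and all $n\ge0$,
\[
\PP(N_J>n)\le K\|\x\|^q\exp(-cn^{1/m}).
\]
\end{lemma}

\textbf{Proof}. It suffices to take $q<\min(1,\kappa_J)$ and to find
$\gamma<1$ such that
\begin{equation}
\PP\big(N_J\ge n^{|J|}\big)\le K\|\x\|_J^q\,\gamma^n,\qquad n\ge1. \label{Ind}
\end{equation}
We use induction on $|J|$. For $J=\emptyset$ we have $N_J=0$.

Divide time into rounds. Put $\tau_0:=0$. If $\tau_l<\infty$ and
$\|\X(\tau_l)\|_J>0$, a round starts at $\tau_l$. Let $j$ be the index of a
largest coordinate of $\X(\tau_l)$ among those in $J$, and let $\sigma$ be the
first $n\ge\tau_l$ with $I_n\notin J\setminus\{j\}$. On the event
$\mathcal A:=\{\sigma<\infty,\ I_\sigma=j\}$ put $\tau_{l+1}:=\sigma+1$. In
all other cases put $\tau_{l+1}:=\infty$.

Consider the first round. By (\ref{Super}), $v(\X(n\wedge\sigma))$ is a
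nonnegative supermartingale. Its limit $v_\infty$ satisfies
$\E v_\infty\le v(\x)$, and
\[
\E[v(\X(\tau_1));\mathcal A]\le v(\x)
-\E[g_j(\X(\sigma));\mathcal A]-\E[v_\infty;\mathcal A^c].
\]
Up to time $\sigma$ the $j$-th coordinate does not decrease, so it stays at
least $\|\x\|_J/m$. Hence $v_\infty\ge cv(\x)$. The event
$\{v_\infty\le2v(\x)\}$ has probability at least $1/2$. On its intersection
with $\mathcal A$, the $J$-coordinates of $\X(\sigma)/\|\x\|_J$ lie in a fixed
compact set on which $g_j$ is positive, so that $g_j(\X(\sigma))\ge cv(\x)$.
Thus the right-hand side above is at most $\gamma_1v(\x)$ with $\gamma_1<1$.
Iterating, we obtain
\begin{equation}
\E[v(\X(\tau_l));\tau_l<\infty]\le\gamma_1^l\,v(\x).  \label{Rounds}
\end{equation}

The function $v$ is bounded away from zero on states with $\|\cdot\|_J>0$. So
the probability that $n$ or more rounds start is at most
$K\|\x\|_J^q\gamma_1^n$. Call a round long if it contains at least $n^{|J|-1}$
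effective steps before its time $\sigma$. By the induction hypothesis for
$J\setminus\{j\}$, applied at $\tau_l$, and by (\ref{Rounds}), the probability
that some round is long is at most
$K\|\x\|_J^q\gamma_2^n\sum_l\gamma_1^l$ with $\gamma_2<1$. If neither event
occurs, then $N_J\le(n-1)n^{|J|-1}$. This proves (\ref{Ind}). \eop

\section{Proof of Theorem \ref{TMain}: the subcritical case}
\label{SecSub}

Let $\kappa>0$ and fix an admissible rule. Lemma~\ref{LSteps} with
$J=\{1,\ldots,m\}$ applies to $N$, which is now the extinction time. Thus
$N<\infty$ a.s., the rule is eventually cyclic, and Theorem~\ref{TCons}
applies. Put
\[
U_n:=\Phi(n)+\langle\X(n),\Xi_n\rangle .
\]
Then $U_0\overset d=\langle\x,\Y\rangle$ and $U_n=\Phi$ for $n\ge N$. From
(\ref{Step}) and $\Xi_n=\mathbf C_n+A_n\Xi_{n+1}$,
\begin{equation}
|U_{n+1}-U_n|=|\omega_n^0+\langle\omega_n,\Xi_{n+1}\rangle|
\le\Delta_n(1+\|\Xi_{n+1}\|).  \label{Incr}
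\end{equation}
The future route may depend on $\omega_n$. Nevertheless, by
Theorem~\ref{TCons}, the two factors on the right are independent.

\medskip\textbf{Moments.} Fix $p'<p$, take $\nu$ from Lemma~\ref{LErr}, and
put $\nu':=(1+\nu)/2$. Suppose that for some $q>0$
\begin{equation}
\sup_n\E\|\X(n)\|^q\le K\|\x\|^q .  \label{Mom}
\end{equation}
By (\ref{Super}), this is true for $q<\min(1,\kappa)$. Let $0<r\le p'$ and
$\nu r<q$. Lemma~\ref{LErr}, H\"older's inequality and Lemma~\ref{LSteps},
used with a sufficiently small power of $\|\x\|$, give
\begin{equation}
\E\Delta_n^r\le K\|\x\|^{\nu r}\,\PP(N>n)^{1-\nu r/q}
\le K\|\x\|^{\nu'r}\exp(-cn^{1/m}).  \label{DeltaN}
\end{equation}
If also $r<\kappa$, then $\E\|\Y\|^r<\infty$, and summing (\ref{Incr}) yields
$\E\sup_nU_n^r\le K\|\x\|^r$. In particular, $\E\Phi^r<\infty$. Moreover,
$\E U_n^r\ge\E\|\X(n)\|^r\,\E\min_jY_j^r$, so (\ref{Mom}) holds with $r$ in
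place of $q$. Since $\nu<1$, finitely many repetitions reach any exponent
below $\min(\kappa,p')$. As $p'<p$ is arbitrary, part 3) follows.

\medskip\textbf{The tail.} Let $\kappa<p'<p$. We may now use (\ref{DeltaN})
with $r=\kappa$ and $q\in(\nu\kappa,\kappa)$. By (\ref{TailY}),
$\PP(1+\|\Y\|>t)\le Kt^{-\kappa}$ for all $t>0$. Hence, for all $y>0$,
\begin{align}
\PP(|\Phi-U_n|>y)&\le\sum_{k\ge n}
\PP\Big(\Delta_k(1+\|\Xi_{k+1}\|)>\frac y{2(k+1)^2}\Big)\notag\\
&\le Ky^{-\kappa}\sum_{k\ge n}(k+1)^{2\kappa}\E\Delta_k^\kappa
\le b_n\|\x\|^{\nu'\kappa}y^{-\kappa},  \label{Rem}
\end{align}
where $b_n\to0$ and $b_n$ depends neither on the rule nor on $\x$.

For fixed $n$, both $\Phi(n)$ and $\|\X(n)\|$ have finite moments of order
$p'$. Theorem~\ref{TCons}, (\ref{TailY}) and monotone convergence give
\[
\lim_{y\to\infty}y^\kappa\PP(U_n>y)=c_n:=\E h(\X(n))/\Gamma(\kappa+1)<\infty.
\]
By (\ref{Rem}), for every $n$ and $\varepsilon\in(0,1)$ all limit points of
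$y^\kappa\PP(\Phi>y)$ lie between
\[
(1+\varepsilon)^{-\kappa}c_n-\varepsilon^{-\kappa}b_n\|\x\|^{\nu'\kappa}
\quad\text{and}\quad
(1-\varepsilon)^{-\kappa}c_n+\varepsilon^{-\kappa}b_n\|\x\|^{\nu'\kappa}.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$, we see that both limits in
(\ref{Tail}) exist, are finite and coincide.

To prove (\ref{Unif}), put $\Psi(y):=\PP(\langle\x,\Y\rangle>y)$ and
$\chi(\varepsilon):=\PP(\min_jY_j>\varepsilon)$. Since $y^\kappa\Psi(y)$ is
nondecreasing,
\[
\Psi((1-\varepsilon)y)\le(1-\varepsilon)^{-\kappa}\Psi(y),\qquad
\Psi((1+\varepsilon)y)\ge(1+\varepsilon)^{-\kappa}\Psi(y),
\]
and $y^\kappa\Psi(y)\ge(\varepsilon\|\x\|)^\kappa\chi(\varepsilon)$ for
$y\ge\varepsilon\|\x\|$. For such $y$, (\ref{Rem}) with $n=0$ gives
\[
(1+\varepsilon)^{-\kappa}-K_\varepsilon\|\x\|^{-(1-\nu')\kappa}
\le\frac{\PP(\Phi>y)}{\Psi(y)}\le
(1-\varepsilon)^{-\kappa}+K_\varepsilon\|\x\|^{-(1-\nu')\kappa}.
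\]
For $y<\varepsilon\|\x\|$, each of the two probabilities lies between $1$ and
its value at $\varepsilon\|\x\|$. Since
$\Psi(\varepsilon\|\x\|)\ge\chi(\varepsilon)\to1$ as $\varepsilon\to0$,
(\ref{Unif}) follows.

By (\ref{Unif}), $\PP(\Phi>y)\ge cy^{-\kappa}$ for $y\ge1$, for all admissible
rules and all sufficiently large initial states. By (\ref{Nondeg}), the first
step from any nonzero state leads to such a state with positive probability.
So the limit in (\ref{Tail}) is positive, and part 4) is established. \eop

\section{Proof of Theorem \ref{TMain}: the critical and supercritical cases}
\label{SecCrit}

\textbf{The case $\kappa=0$.} Put $L:=h+K$, with $K$ so large that $L\ge1$ at
all nonzero states. The function $e^L$, extended by $0$ at the origin, is a
geometric mean of linear functions and is therefore concave. Let
$\psi(t):=t/e$ for $0\le t\le e$ and $\psi(t):=\sqrt{\log t}$ for $t\ge e$.
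This function is concave and increasing, so $W:=\psi(e^L)$ is concave. For a
step of type $i$ it follows that $\E W(\X')\le Q_iW(\x)$.

If the state $\x$ has a nonzero coordinate other than the $i$-th, then
$L(\x H^{(i)}(a_i))\ge1$. Jensen's inequality and Lemma~\ref{LGamma} then give
$Q_iW(\x)\le\sqrt{L(\x)}=W(\x)$. If $\x=x_i\e_i$, then
$L(\x H^{(i)}(a_i))=\ell+\Lambda$, where $\ell=L(\x)$ and, by
Lemma~\ref{LGamma}, $\Lambda=\log a_i-\E\log a_i$. The variable $\Lambda$ is
nondegenerate and has exponentially small tails. By Taylor's formula,
\[
Q_iW(\x)=\sqrt\ell-\tfrac18\,\ell^{-3/2}\big(\E\Lambda^2+o(1)\big),
\qquad\ell\to\infty .
\]
Thus $W(\X(n))$ is a nonnegative supermartingale outside a finite set, and
$W(\x)\to\infty$ as $\|\x\|\to\infty$. It follows that
$\liminf_n\|\X(n)\|<\infty$ a.s.

Under an admissible rule, $m$ consecutive steps without offspring lead to
extinction. By (\ref{Nondeg}), the probability of this is bounded away from
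zero on bounded sets of states. L\'evy's zero-one law now gives $N<\infty$
a.s.

Given $s>0$, apply Lemma~\ref{LThin} with $t$ so close to $1$ that the new
value of $\kappa$ lies in $(0,\min(s,p))$. The smaller process dies out, so
its rule becomes admissible after the ineffective steps are deleted. By
part~4), $\E\Phi^s\ge\E(\Phi^*)^s=\infty$. \eop

\textbf{The case $\kappa<0$.} We show that the extinction probability tends to
zero as $\|\x\|\to\infty$, uniformly over all rules, admissible or not. In
view of (\ref{Nondeg}), this gives part 1). By Lemma~\ref{LThin} we may assume
that $-\min_j\alpha_j<\kappa<0$. Then $\kappa_J>0$ for every proper subset
$J$.

Write $\alpha:=\sum_j\alpha_j$, take $\eta$ from Lemma~\ref{LErr}, and choose
\[
\eta_1:=\min\Big(1,\frac{\theta\min_j\alpha_j}{2\alpha}\Big),\qquad
0<\varepsilon<\min\Big(|\kappa|,\frac{\eta\eta_1}2\Big),\qquad
t:=\frac{\theta+\varepsilon}\alpha<1 .
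\]
Let $W(\x):=\E\langle\x,\G^*\rangle^{-\varepsilon}$ be the function
(\ref{Defh}) for the parameters $\theta,t\alpha_1,\ldots,t\alpha_m$. It lies
between two positive multiples of $\|\x\|^{-\varepsilon}$. By
Lemma~\ref{LGamma}, it is preserved by the fluid step with the variable
$a_i^*<a_i$ from the proof of Lemma~\ref{LThin}. As $W$ is strictly
decreasing, $g_i:=W-Q_iW$ is nonnegative, and positive when $x_i>0$. It is
continuous away from the origin and homogeneous of degree $-\varepsilon$.

Let $\uu,\uu'\ge\mathbf0$ and $\|\uu'-\uu\|\le s\|\uu\|$ with $s\le1/(2m)$. If
$u_j$ is a largest coordinate of $\uu$, then both $\langle\uu,\G^*\rangle$ and
$\langle\uu',\G^*\rangle$ are at least $\|\uu\|G^*_j/(2m)$. For $0<b\le b'$ we
have $b^{-\varepsilon}-(b')^{-\varepsilon}\le
b^{-\varepsilon-\eta_1}(b'-b)^{\eta_1}$. Since $\varepsilon+\eta_1<t\alpha_j$,
this gives
\[
W(\uu')\le(1+Ks^{\eta_1})W(\uu).
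\]
Put $\overline W:=\min(1,W)$ and $\overline W(\mathbf0):=1$. The last
inequality and Lemma~\ref{LErr} show that, for an effective step of type $i$
from a sufficiently large state,
\begin{equation}
\E\overline W(\X')\le\overline W(\x)-g_i(\x)+K\|\x\|^{-\eta\eta_1}.
\label{Wstep}
\end{equation}

Let $x_j$ be a largest coordinate of a large state $\x$, let $J$ be the set of
the other types, and let $\sigma$ be the first $n$ with $I_n=j$. For
$n\le\sigma$ we have $X_j(n)\ge\|\x\|/m$. By Lemma~\ref{LSteps},
$\E N_J\le K\|\x\|^\varepsilon$. Summing (\ref{Wstep}) over the effective
steps before time $n\wedge(\sigma+1)$, we get
\begin{align*}
&\E[\overline W(\X(\sigma+1));\sigma<n]+\E[g_j(\X(\sigma));\sigma<n]
+\E[\overline W(\X(n));\sigma\ge n]\\
&\qquad\le\overline W(\x)+K\|\x\|^{\varepsilon-\eta\eta_1}.
\end{align*}
The second inequality in (\ref{Super}) and the maximal inequality for
supermartingales show that $\sup_{n\le\sigma}\|\X(n)\|\le K\|\x\|$ with
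probability at least $1/2$. On this event, $g_j(\X(n))$ and
$\overline W(\X(n))$ are at least $c\|\x\|^{-\varepsilon}$ for all
$n\le\sigma$. So the second and third terms on the left add up to at least
$c\|\x\|^{-\varepsilon}/2$. Since $2\varepsilon<\eta\eta_1$, there is $R$ such
that
\[
\E[\overline W(\X(\sigma+1));\sigma<\infty]\le\overline W(\x),
\qquad\|\x\|>R .
\]
Repeat the construction from time $\sigma+1$, and continue until one of these
rounds ends at a state of norm at most $R$. Extinction can occur only at the
end of a round. Its probability is therefore at most
$\overline W(\x)/\inf_{\|\uu\|\le R}\overline W(\uu)$, which tends to zero.
\eop

\section{Proof of Theorem \ref{TConv}}
\label{SecConv}

Sufficiency of Condition D is contained in Theorem~\ref{TMain}. For necessity
we take an eigenfunction of the cyclic route and show that no detour can
change its expected value, since otherwise a rule could exploit the detour.
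This will force the independence properties of Lemma~\ref{LNeut}. Condition D
is not assumed in this section, and the letter $h$ is given a new meaning.

For a word $w=i_1\ldots i_l$, possibly empty, let $H_w$ be the product of
independent matrices $H^{(i_1)}(a_{i_1}),\ldots,H^{(i_l)}(a_{i_l})$, and let
$Q_wf(\x):=\E f(\x H_w)$. For the cycle $12\ldots m$ we write $A$ and $Q$.
Given $k\ge1$ and $w$, put
\[
B^-f:=Q^k\min(f,Q_wf),\qquad B^+f:=Q^k\max(f,Q_wf).
\]
Inequalities between functions are understood on all of
$\mathbb R_+^m\setminus\{\mathbf0\}$. Let $s_0:=\min(\delta,\eta)$, with
$\eta$ from Lemma~\ref{LErr}.

\begin{lemma}
\label{LBlock}Let Condition M$_p$ hold, and let $f$ be positive, continuous
and homogeneous of degree $s\in(-s_0,p)$ on
$\mathbb R_+^m\setminus\{\mathbf0\}$. In each of the following cases there are
an admissible rule and a nonzero initial state with the stated property:

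1) if $s>0$ and $B^-f<f$, then $\E\Phi^s<\infty$;

2) if $s>0$ and $B^+f>f$, then $\E\Phi^s=\infty$;

3) if $s<0$ and $B^-f<f$, then $\PP(\Phi=\infty)>0$.
\end{lemma}

\textbf{Proof}. For a function $\tilde f$ on the state space write
$\tilde f\approx f$ if $\tilde f(\x)-f(\x)=o(\|\x\|^s)$ as $\|\x\|\to\infty$.
Let $\widetilde Q_i$ be the transition operator of the step (\ref{Step}). Then
\begin{equation}
\tilde f\approx f\quad\Longrightarrow\quad
\widetilde Q_i\tilde f\approx Q_if .  \label{Prof}
\end{equation}
Indeed, $\Delta/\|\x\|\to0$ in probability. By (\ref{NormH}) and
Lemma~\ref{LErr}, the variables $(1+\|\X'\|)/\|\x\|$ have bounded moments of
order $-s_0$ and of every positive order below $p$. So
$\tilde f(\X')/\|\x\|^s$ is uniformly integrable, and (\ref{Prof}) follows
from the continuity of $f$. The function $Q_if$ is again positive, continuous
and homogeneous, so (\ref{Prof}) can be iterated.

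The rule consists of blocks. In each block we run $k$ cycles and then look at
the current state. We append the word $w$ if at this state $Q_wf<f$ (cases 1
and 3) or $Q_wf>f$ (case 2). Ineffective steps are deleted. Let
$\widetilde B$ be the transition operator of a block. For $s>0$ take
$\tilde f:=f$ with $\tilde f(\mathbf0):=0$. For $s<0$ take
$\tilde f:=\min(1,f)$ with $\tilde f(\mathbf0):=1$. By (\ref{Prof}),
$\widetilde B\tilde f\approx B^-f$ in cases 1 and 3, and
$\widetilde B\tilde f\approx B^+f$ in case 2. By compactness, outside a finite
set we have $\widetilde B\tilde f\le(1-c)\tilde f$ and
$\widetilde B\tilde f\ge(1+c)\tilde f$, respectively.

1) From each state of the finite set a block leads to $\mathbf0$ with positive
probability. Hence, for large $K$, the function
$g:=\tilde f+KI\{\x\ne\mathbf0\}$ satisfies
$\widetilde Bg\le g-c\tilde f\le(1-c')g$ everywhere, with $c'>0$. So the
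$s$-th moment of the norm of the state after $l$ blocks decays geometrically
in $l$. The product accumulated in a block started from $\x$ has $s$-th moment
at most $K\|\x\|^s$. Therefore $\E\Phi^s<\infty$.

2) For large $b$, Jensen's inequality gives
$\widetilde B(\tilde f-b)^+\ge(1+c)(\tilde f-b)^+$ everywhere. If
$\tilde f(\x)>b$, the $s$-th moment of the norm of the state after $l$ blocks
thus tends to infinity. In a cycle started from a state $\uu$ all particles
present reproduce. By the law of large numbers, the product accumulated in
this cycle has $s$-th moment at least $c\|\uu\|^s$. Therefore
$\E\Phi^s=\infty$.

3) Observed at the ends of blocks, $\tilde f$ is a positive supermartingale
outside a finite set, and it vanishes at infinity. From a large state this
set, to which we add $\mathbf0$, is avoided with positive probability. \eop

Assume now that all admissible rules have index $\kappa$.

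\medskip\textbf{Step 1: an eigenfunction.} We have
\begin{equation}
(\x A)_j=t_{j+1}+\cdots+t_m,\qquad\text{where }\
t_j=a_j(x_j+t_1+\cdots+t_{j-1}).  \label{Cycle}
\end{equation}
So the last column of $A$ is zero. All other entries are positive, with
integrable logarithms and finite moments of order $p$. Let $\bar A$ be $A$
with its last row replaced by zeros, and let
$\mathcal U:=\{\uu\ge\mathbf0:\|\uu\|=1,\ u_m=0\}$, viewed as a set of rows or
of columns as needed. As in \cite{Kes}, the Schauder--Tychonoff theorem
provides a random column $\mathbf y\in\mathcal U$, independent of $A$, and a
number $\Lambda>0$ such that
\[
\E\big[\|\bar A\mathbf y\|^\kappa\,
\phi(\bar A\mathbf y/\|\bar A\mathbf y\|)\big]=\Lambda\,\E\phi(\mathbf y)
\quad\text{for all }\phi\in C(\mathcal U).
\]
The vector $\W:=A\mathbf y$ is strictly positive. Define $h$ by (\ref{Defh})
with $\W$ in place of $\G$. If $u_m=0$, then
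$\langle\uu,\W\rangle=\langle\uu,\bar A\mathbf y\rangle$. Apply this with
$\uu=\x A'$, where $A'$ is an independent copy of $A$. It gives $Qh=\Lambda h$
for $\kappa>0$, and $Qh=h+\E\log\|\bar A\mathbf y\|$ for $\kappa=0$.

\medskip\textbf{Step 2: neither $B^-h<h$ nor $B^+h>h$ can hold, for any $k$
and $w$.} Let $\kappa>0$. By continuity and compactness, either inequality
would persist for $f=h^{s/\kappa}$ with $s$ near $\kappa$. Case 1 of
Lemma~\ref{LBlock} with $s>\kappa$, or case 2 with $s<\kappa$, would then
produce an index different from $\kappa$.

Let $\kappa=0$ and take $f=e^{sh}$, which is homogeneous of degree $s$. The
variables $|\log a_i|$ have finite exponential moments. So, uniformly on the
unit simplex, $(B^-f-f)/s$ tends to $B^-h-h$ as $s\downarrow0$ and to $B^+h-h$
as $s\uparrow0$. Case 1 or case 3 of Lemma~\ref{LBlock} would again produce a
different index.

\medskip\textbf{Step 3: $Q_wh=h$ on the face $\{x_m=0\}$ for every word $w$.}
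Step 2 with the empty word shows that $Qh=h$. Put $D:=Q_wh-h$; this function is
homogeneous of degree $\kappa$. Then $B^+h-h=Q^kD^+$ and $h-B^-h=Q^kD^-$.

The Markov chain $\uu\mapsto\uu A/\|\uu A\|$ on the unit simplex has a
stationary law $\mu$, which is carried by the relative interior of
$\mathcal U$. On $\mathcal U$ the chain is driven by strictly positive
$(m-1)\times(m-1)$ matrices. By Birkhoff's theorem \cite{Bir}, such a matrix
maps $\mathcal U$ onto a set of finite diameter in Hilbert's projective metric
and contracts this metric by a factor less than one. The factors are iid, so
the diameter of the image of the simplex after $k$ steps tends to zero a.s.
Hence the law of the chain converges weakly to $\mu$, uniformly in the
starting point. If $D$ were positive at a point of $\operatorname{supp}\mu$,
we would get $Q^kD^+>0$ everywhere for large $k$, contrary to Step 2. The same
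applies to $-D$. So $D=0$ on $\operatorname{supp}\mu$.

Fix $\uu\in\operatorname{supp}\mu$ in the relative interior of $\mathcal U$,
and regard $D(\uu A)$ as a function of $(a_1,\ldots,a_m)\in(0,\infty)^m$. By
stationarity of $\mu$, it vanishes on the product of the supports of the
$a_j$. It is real analytic, because
\[
D(\x)=\E\langle\x,H_w\W\rangle^\kappa-\E\langle\x,\W\rangle^\kappa
\]
(with logarithms if $\kappa=0$) extends holomorphically to
$\{x_m=0,\ \operatorname{Re}x_j>0\text{ for }j<m\}$. Since there are no atoms,
each support has an accumulation point in $(0,\infty)$. Applying the identity
theorem to one variable at a time, we see that the function vanishes
identically. By (\ref{Cycle}), $\uu A$ ranges over the set
$\{x_1>\cdots>x_{m-1}>x_m=0\}$, which is open in the face. By analyticity and
continuity, $D=0$ at all nonzero points of the face.

\medskip\textbf{Step 4: neutrality.} Let $w$ contain only the letters $1$ and
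$2$, and put $\W':=H_w\W$. Then $W_j'=W_j$ for $j\ge3$. Let $\widehat\PP$ be
the probability with density $W_3^\kappa/\E W_3^\kappa$. Under it, $H_w$ keeps
its law and remains independent of $\W$. Since $m\ge4$, Step 3 applies to
$\x=(x_1,x_2,t,0,\ldots,0)$ and gives
\[
\widehat\E\Big(t+\frac{x_1W_1'+x_2W_2'}{W_3}\Big)^\kappa
=\widehat\E\Big(t+\frac{x_1W_1+x_2W_2}{W_3}\Big)^\kappa,\qquad t>0,
\]
again with logarithms if $\kappa=0$. Differentiate $n>\kappa$ times in $t$. As
$\kappa$ is not a positive integer, we obtain the same identity with the
negative exponent $\kappa-n$ (non-integer exponents play a similar role in
\cite{BDM}). For $\vartheta\ge0$,
\[
(t+\vartheta)^{\kappa-n}=\frac1{\Gamma(n-\kappa)}
\int_0^\infty z^{n-\kappa-1}e^{-tz}e^{-\vartheta z}\,dz .
\]
Uniqueness of Laplace transforms, first in $t$ and then in $(x_1,x_2)$, shows
that the $\widehat\PP$-law of $(W_1',W_2')/W_3$ does not depend on $w$.

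Put $S:=W_3+\cdots+W_m$ and $R:=S/W_3\ge1$. In the coordinates
$(y_1,y_2)=(W_1,W_2)/S$, the matrices $H^{(1)}$ and $H^{(2)}$ act by
\[
y_1\mapsto a_1(1+y_2)\qquad\text{and}\qquad y_2\mapsto a_2(1+y_1).
\]
These are the maps $\mathbf y\mapsto\mathbf C_n+A_n\mathbf y$ of the system
with only the types $1$ and $2$. Let $\Xi^{12}$ and $\Xi^{21}$ be the series
$\Xi_0$ of that system for the routes $1212\ldots$ and $2121\ldots$, taken
independent of $\W$. Let $w$ run through the initial segments of either route.
The vectors $(W_1',W_2')/W_3$ have a fixed law and dominate the partial sums
of the series, so both series converge a.s. By (\ref{PiZero}), these vectors
converge to $R\,\Xi^{12}$ or $R\,\Xi^{21}$. Hence
$R\,\Xi^{12}\overset d=R\,\Xi^{21}$ under $\widehat\PP$.

Take logarithms of the coordinates and then characteristic functions at
$(z_1,z_2)$. Both sides contain the factor $\widehat\E R^{\mathrm i(z_1+z_2)}$.
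Since $\log R\ge0$, the function $z\mapsto\widehat\E R^{\mathrm iz}$ is
analytic in the upper half-plane and continuous up to the real line. By the
reflection principle it vanishes on no interval. So the factor can be
cancelled, and $\Xi^{12}\overset d=\Xi^{21}$.

Let $(y_1,y_2)$ have this common law. The first route shows that $y_1/(1+y_2)$
is independent of $y_2$ and distributed as $a_1$. The second shows that
$y_2/(1+y_1)$ is independent of $y_1$ and distributed as $a_2$. By
Lemma~\ref{LNeut}, the variables $a_i/(1+a_i)\overset d=\pi_i$, $i=1,2$, have
beta laws with parameters $(\alpha_i,\theta-\alpha_i)$ and the same $\theta$.

The hypotheses do not depend on the numbering of the types, so this conclusion
holds for every pair of types. A beta law determines its parameters, and
Condition D follows. Finally, the common index lies in $[0,p)$, so by
Theorem~\ref{TMain} it equals $\theta-\sum_i\alpha_i$. \eop

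\section{Busy periods of polling systems}
\label{SecPoll}

Observed at the beginnings of visits, the system of Section~\ref{SecModel} is
a controlled branching process with an admissible rule (compare
\cite{Res,V1}). At a gated station, $\varphi$ is a service time and $\xi$
counts the arrivals to all stations during it. At an exhaustive station,
$\varphi$ is the time needed to lower the queue length by one, which is an
$M/G/1$ busy period, and $\xi$ counts the arrivals to the other stations
during it. Conditions (\ref{Mean}) and (\ref{Nondeg}) hold with
\[
a_i=\rho_i\ \text{ (gated)},\qquad
a_i=\frac{\rho_i}{1-\rho_i}\ \text{ (exhaustive)}.
\]
So Condition D says that the density of $\rho_i$ is proportional to
\begin{equation}
\begin{array}{ll}
u^{\alpha_i-1}(1-u)^{\theta-\alpha_i-1},\quad0<u<1,&\text{at exhaustive stations,}\\[2pt]
u^{\alpha_i-1}(1+u)^{-\theta-\alpha_i},\quad u>0,&\text{at gated stations.}
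\end{array}
\label{Dens}
\end{equation}

We next check Condition M$_p$. Let $r\ge1$. Since the arrivals are Poisson,
$\E_F\zeta^r\le K(1+\E_F\varphi^r)$. At a gated station,
$\E_F\varphi^r\le K\rho_i^r$ by (\ref{Serv}). At an exhaustive station,
\begin{equation}
c(1-\rho_i)^{1-2r}I\{\rho_i\ge1/2\}\le\E_F\varphi^r\le K(1-\rho_i)^{1-2r}.
\label{Busy}
\end{equation}
To see this, let $\hat T$ be the Laplace transform of $T$ and let
$\psi(z):=z+\lambda_i(1-\E_Fe^{-z\varphi})$. The classical busy period
equation reads $\psi=z+\lambda_i(1-\hat T(\psi))$, and it gives
$\psi'\le(1-\rho_i)^{-1}$. Differentiate it $r\ge2$ times. By (\ref{Serv}),
$(1-\rho_i)|\psi^{(r)}|$ is bounded by a constant times a sum of products
$|\psi^{(r_1)}\cdots\psi^{(r_l)}|$ with $l\ge2$, $r_j\ge1$ and
$r_1+\cdots+r_l=r$. Induction yields the upper bound in (\ref{Busy}) for
integer $r$, and H\"older's inequality extends it to all $r\ge1$. For $r=2$
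the lower bound follows from $\E_F\varphi^2=(1-\rho_i)^{-3}\int t^2dT(t)$. For
other $r$, bound the second moment by interpolating between the orders $1$ and
$r$, or $r$ and $3$.

In particular, for exhaustive stations Condition M$_p$ holds whenever
\[
\E\big[\rho_i^{-\delta}+(1-\rho_i)^{-\max(p,\,2p-1)}\big]<\infty,
\qquad i=1,\ldots,m,
\]
for some $\delta>0$. The rules built in Lemma~\ref{LBlock} use only the
observed queue lengths. So under this condition Theorem~\ref{TConv} applies to
polling systems as it stands.

\begin{theorem}
\label{TPoll}Let the loads of the system of Section~\ref{SecModel} have the
densities (\ref{Dens}). Put $\kappa:=\theta-\sum_i\alpha_i$, and let
$\kappa_*$ be the minimum of $(1+\theta-\alpha_i)/2$ over the exhaustive
stations ($\kappa_*:=\infty$ if there are none). For every routing rule and
every nonempty initial state:

1) $\Phi<\infty$ a.s.\ if and only if $\kappa\ge0$;

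2) for $s>0$, $\E\Phi^s<\infty$ if and only if $s<\min(\kappa,\kappa_*)$;

3) if $0<\kappa<\kappa_*$, and in particular if $0<\kappa\le1$, then
(\ref{Tail}) and (\ref{Unif}) hold.
\end{theorem}

\textbf{Proof}. By the estimates above, and by Jensen's inequality when $p<1$,
Condition M$_p$ holds for every $p<\min(\kappa_*,\min_i\beta_i)$. Since
$\beta_i>\kappa$ for all $i$, we have $\kappa_*>(1+\kappa)/2$. All the
assertions now follow from Theorem~\ref{TMain}, except that
$\E\Phi^{\kappa_*}=\infty$ when $\kappa_*\le\kappa$. In that case
$\kappa_*>1$, and (\ref{Busy}) gives $\E\varphi^{\kappa_*}=\infty$ at a
station where the minimum is attained. This station holds a customer at some
time with positive probability, and it must then be visited. \eop

The last theorem shows that the formula $\theta(1-\rho)$ also describes loads
that are far from beta distributed. When the loads are identically
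distributed, the condition on the variances below merely defines $\theta$.

\begin{theorem}
\label{THeavy}Consider a family of systems as in Section~\ref{SecModel}, with
$m$ exhaustive stations, indexed by a parameter $\theta\to\infty$. Assume that
the loads take values in a fixed compact subset of $(0,1)$ and that, for every
$i$,
\[
\E\rho_i\to r_i,\qquad\theta\operatorname{Var}\rho_i\to r_i(1-r_i),\qquad
\theta\,\E|\rho_i-\E\rho_i|^3\to0 .
\]
Assume also that $\theta(1-\sum_i\E\rho_i)\to\kappa\in\mathbb R$.

1) If $\kappa<0$, then for all sufficiently large $\theta$ we have
$\PP(\Phi=\infty)>0$ for every routing rule and every nonempty initial state.

2) If $\kappa>0$, then the index tends to $\kappa$, uniformly over routing
rules and nonempty initial states.
\end{theorem}

\textbf{Proof}. Fix a real $s\notin\{0,\kappa\}$. For large $\theta$ put
\[
\alpha_i:=\theta\,\E\rho_i+\frac1m\Big(\theta\Big(1-\sum_j\E\rho_j\Big)-s\Big),
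\]
so that $\theta-\sum_i\alpha_i=s$. Let $\rho_i^\circ$ have the beta law with
parameters $(\alpha_i,\theta-\alpha_i)$, and let
$h_s(\x):=\E\langle\x,\G\rangle^s$. By Lemma~\ref{LGamma}, $h_s$ is preserved
by the fluid steps with the loads $\rho_i^\circ$. We compute its drift for the
actual loads.

For $0\le v\le1$ let
\[
\psi_v(u):=\int_{1/2}^u\Big(1-v+\frac{vt}{1-t}\Big)^{s-1}\frac{dt}{(1-t)^2},
\quad\text{so that}\quad
\Big(1-v+\frac{vu}{1-u}\Big)^s=1+sv\psi_v(u).
\]
Uniformly in $v$, the first three derivatives of $\psi_v$ are bounded by
$K[u(1-u)]^{-K}$, and $\psi_v'(r_i)\ge c$. Expand $\psi_v$ to second order at
$\E\rho_i$. The quadratic terms for $\rho_i$ and $\rho_i^\circ$ agree up to
$o(1/\theta)$. The expected remainder is $o(1/\theta)$ for $\rho_i$ by
assumption, and $O(\theta^{-3/2})$ for $\rho_i^\circ$ by the Cauchy--Schwarz
inequality. Hence, uniformly in $v$,
\[
\E\psi_v(\rho_i)-\E\psi_v(\rho_i^\circ)
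=\frac{(s-\kappa)\psi_v'(r_i)+o(1)}{m\theta}.
\]
With $S:=\sum_{j\ne i}G_j$, $b:=\sum_{j\ne i}(x_j+x_i)G_j$ and $v:=x_iS/b$, we
have
\[
Q_ih_s(\x)-h_s(\x)
=sx_i\,\E\big[Sb^{s-1}\big(\psi_v(\rho_i)-\psi_v(\rho_i^\circ)\big)\big],
\]
where $\|\x\|\min_jG_j\le b\le\|\x\|S$. So, for every sufficiently large
$\theta$,
\begin{equation}
s(s-\kappa)\big(Q_ih_s(\x)-h_s(\x)\big)\ge cx_i\|\x\|^{s-1}.  \label{Drift}
\end{equation}
From now on $\theta$ is fixed and constants may depend on it.

We transfer (\ref{Drift}) to the queue. Put $h_s(\mathbf0):=0$ if $s>0$ and
$h_s(\mathbf0):=1$ if $s<0$. As the $\alpha_j$ are large, $h_s$ has continuous
second derivatives of size $O(\|\x\|^{s-2})$ on
$\mathbb R_+^m\setminus\{\mathbf0\}$. By (\ref{Busy}) and the
Marcinkiewicz--Zygmund inequality, $\E\Delta^r\le K_rx_i^{r/2}$ for all
$r\ge2$. For an effective step, expand $h_s(\X')$ at $\x H^{(i)}(a)$, whose
norm is comparable with $\|\x\|$. The linear term has mean zero. On the event
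$\{\Delta\le\|\x H^{(i)}(a)\|/2\}$ the remainder is
$O(\Delta^2\|\x\|^{s-2})$. On the complement it is $O(\Delta^{|s|+1})$, and
its expectation there decays faster than any power of $\|\x\|$. Therefore
$\E h_s(\X')=Q_ih_s(\x)+O(x_i\|\x\|^{s-2})$, and outside a finite set of
states
\begin{equation}
s(s-\kappa)\big(\E h_s(\X')-h_s(\x)\big)\ge cx_i\|\x\|^{s-1}. \label{Drift2}
\end{equation}
Recall that the first step reaches arbitrarily large states with positive
probability.

\emph{Case $\kappa<s<0$.} Outside a finite set, $h_s(\X(n))$ is a positive
supermartingale, and $h_s$ vanishes at infinity. This proves 1).

\emph{Case $s>\kappa>0$.} For large $K$ the sequence $(h_s(\X(n))-K)^+$ is a
submartingale, and its mean is positive at $n=1$. The longest queue must be
served before the system can empty, so by the law of large numbers
$\PP(\Phi>cy)\ge c\,\PP(\sup_n\|\X(n)\|>y)$. If $\E\Phi^s$ were finite, the
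submartingale would thus be dominated by an integrable variable and would tend
to zero. This is impossible, so $\E\Phi^s=\infty$.

\emph{Case $0<s<\kappa$, $s\le1$.} Now $h_s$ is concave, so (\ref{Drift})
implies (\ref{Drift2}) at all nonzero states. Also by concavity, the expected
increment of $(\Phi(n)+\|\X(n)\|)^s$ in a step of type $i$ from $\x$ is at
most $Kx_i\|\x\|^{s-1}$. Hence
$h_s(\X(n))+\varepsilon(\Phi(n)+\|\X(n)\|)^s$ is a supermartingale for small
$\varepsilon>0$, and $\E\Phi^s<\infty$.

\emph{Case $1<s<\kappa$.} We may assume that the previous case applies with
exponent $1$, so that $h_1$ has drift at most $-cx_i$ everywhere. For large
$K'$, the function $h_s+K'h_1$ then has drift at most $-cx_i\|\x\|^{s-1}$
everywhere, and $L_n:=\Phi(n)+K'h_1(\X(n))$ has drift at most $-x_i$. We use
the inequality
\[
(L+u)^s\le L^s+sL^{s-1}u+K(L^{s-2}u^2+|u|^s),\qquad L>0,\ u\ge-L.
\]
It shows that the drift of $L_n^s$ is at most
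$-sL_n^{s-1}x_i+K(L_n^{s-2}x_i^2+x_i^s)$. This is negative when $x_i/L_n$ is
small. Otherwise $x_i$ and $L_n$ are comparable, and it is at most
$Kx_i\|\x\|^{s-1}$. Hence $(h_s+K'h_1)(\X(n))+\varepsilon L_n^s$ is a
supermartingale for small $\varepsilon>0$, and $\E\Phi^s<\infty$.

Thus, whenever $0<s_1<\kappa<s_2$, all indices lie in $[s_1,s_2]$ for
sufficiently large $\theta$. This proves 2). \eop

\textbf{Concluding remarks.} For the loads (\ref{Dens}), the stability
boundary, the exponent $\kappa$ and the limit in Condition $T$, which are
defined only implicitly in \cite{MMPP2,V1}, are now explicit for any number of
stations and are the same for all routing rules. The constant in (\ref{Tail})
may depend on the rule, but by (\ref{Unif}) this dependence disappears for
large initial states. Several cases are not covered. Theorem~\ref{TConv}
excludes three stations and positive integer indices; both restrictions are
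used in Step 4 of its proof. When $\kappa_*\le\kappa$ we determine which
moments are finite, but not the exact tail. We do not know which systems with
feedback have a conservation law like Theorem~\ref{TCons}.

\end{document}
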